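# Joint Privacy Loss Classes: An Optimal Central Limit Theorem for All Inputs at Once

Claude

*Autonomous unpublished manuscript*

**Abstract:** The central limit theorem of Sommer, Meiser and Mohammadi says that, on a fixed pair of inputs, the privacy loss of a repeated mechanism approaches a Gauss distribution. Its later refinements also treat one pair at a time, so they do not determine how well an adversary can infer an attribute or reconstruct a record. We prove a central limit theorem for all inputs at once. Suppose that a mechanism with privacy loss $O(n^{-1/2})$ is run $n$ times. Then one explicit Gauss mechanism predicts the optimal success of every attack with a $b$-bit answer, $b\le n$, up to $O(\sqrt{b\ln(2n/b)/n})$. The bound holds for every prior and gain function, and for any number of inputs and outputs. It is optimal for $\log_2 n\le b\le n$. On $N$ inputs, the composition is a post-processing of the Gauss mechanism up to total variation $O(\sqrt{N/n})$, which is also optimal.

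**Keywords:** differential privacy, privacy loss, composition, Gauss mechanism, Le Cam deficiency

## 1 Introduction

Privacy degrades when a mechanism is used repeatedly, and it degrades in a universal way. Sommer, Meiser and Mohammadi [19, Theorem 4] fix two inputs and show that the privacy loss distribution (PLD) after $n$ independent runs is within $O(n^{-1/2})$ of a Gauss distribution. This lets them sort mechanisms into privacy loss classes.

A PLD describes an adversary who has narrowed the secret down to two candidates. Most adversaries have not. They hold a prior over many possible records and want to learn an attribute, produce a shortlist, or reconstruct the record. Pairwise guarantees bound the success of such attacks, but do not determine it. It depends on the joint law of all the privacy losses, a random vector whose dimension may be exponential in $n$.

We ask whether the composition behaves like a single Gauss mechanism against these adversaries too. The answer turns out to be governed by the length of the adversary's answer.

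### 1.1 Contribution

(*a*) We extend the central limit theorem from one pair of inputs to all inputs jointly, with an error bound that is uniform in the number of inputs (Theorem 1).

(*b*) We prove that this bound is optimal, including its logarithm (Theorem 2). For $N$ inputs and $b$-bit answers, the joint limit theorem holds uniformly if and only if $\min\{b,N\}=o(n)$.

(*c*) We find the optimal worst-case error, of order $\sqrt{N/n}$, for simulating the composition from the Gauss mechanism (Corollary 1).

(*d*) We extend the theorem, with a slower rate, to losses with only a third moment and to distinguishing events (Corollary 2).

**Informal Theorem 1 (The joint CLT):** *Fix $\mu\ge1$, and let any two inputs of $M$ be $(\mu/\sqrt n)$-indistinguishable. Let $\mathsf G_n(x)$ release the numbers $2\sqrt{n\Pr[M(x)=o]}$, one for each output $o$, with standard Gauss noise. Then every attack with at most $2^b$ possible answers, $1\le b\le n$, has the same optimal success against $n$ runs of $M$ as against $\mathsf G_n$, up to $O(\sqrt{b\ln(2n/b)/n})$.*

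As in [19, Theorem 4], the runs are independent repetitions of one mechanism. Our constants grow like $e^{O(\mu^2)}$, so the results concern bounded total privacy loss. For two inputs we recover the order $n^{-1/2}$, but we do not supersede the existing bounds for a single pair.

## 2 Overview

**From pairs to vectors:** Collect the losses of all inputs against a reference input in one vector. These vectors add under composition. The success of an attack is the expectation of a convex function of their sum, namely a maximum of sums of exponentials. The covariance of the sum may be arbitrarily degenerate.

**Removing the dimension:** An attack with a $b$-bit answer changes little if its prior is replaced by about $n/\ln(2n/b)$ samples. In that dimension we can afford to add a little noise in every direction.

**Using convexity:** We gradually replace the runs by Gauss noise. Bounding each replacement error in absolute value would cost an extra logarithm. Instead we add slightly too much noise for the upper bound, and slightly too little for the lower bound. By convexity, this adjustment absorbs the main error. We pay for it once, in a comparison of two Gauss mechanisms.

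## 3 Related Work

Dong, Roth and Su [7] prove central limit theorems for trade-off functions, with rate $1/n$ for identical pure DP guarantees. Later work gives Edgeworth and saddle-point corrections [1, 23], infinitely divisible limits [16], and a fully adaptive theorem [22]. All of these concern a pair of distributions. We measure attacks by gain functions, following Alvim et al. [2]. This covers the reconstruction adversaries of Balle et al. [3].

In statistical terms we bound the deficiency between two experiments for decision problems with $2^b$ actions [21]. Convergence for a fixed finite input set is part of Le Cam's theory [11], and Mammen [13] obtains rates for exponential families of fixed dimension. Our Gauss mechanism is a discrete form of Nussbaum's white noise model [15]. Rates for such models are known for smooth densities [18] and for few outputs [5]. Those results allow distant inputs, whereas ours needs neither smoothness nor few outputs. Gaussian universality is also known for particular quantities, such as mutual information in matrix estimation [10].

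The closest general tool is the Wasserstein bound of Eldan, Mikulincer and Zhai [8, Theorem 1]. Applied to the loss vector, it leads to an error of order $\sqrt{N\ln n/n}$, which is vacuous for $N\ge n$. Bonis [4] removes the logarithm for isotropic vectors. Recent bounds for rectangles allow arbitrary covariances [6, 12], but concern maxima of linear statistics. To our knowledge, neither the optimal rate for $b$-bit attacks nor its threshold was known.

Our proof uses several classical ideas: Poissonization, Maurey's sampling argument, Lindeberg interpolation, the Gaussian rotation of Maurey and Pisier [17], and the comparison of volatilities through convexity [9]. The attack in our lower bound resembles the guessing game of Steinke et al. [20].

## 4 Joint Privacy Loss Space

This section defines attacks and states the tools for the main theorem. All proofs are in Appendix B.

**Notation.** A mechanism $M$ has a finite input set $\mathcal X$ and a countable output set $\mathcal U$, and $P_x(o)=\Pr[M(x)=o]$. We write $M^n$ for $n$ independent runs on the same input. Products and exponentials of vectors are taken coordinatewise. The Euclidean, Frobenius and $L^p$ norms are $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_p$, and $H[v,v']=v^\top Hv'$. Finally, $a\lesssim a'$ means $a\le ce^{c\mu^2}a'$ for an absolute constant $c$.

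### 4.1 Privacy Loss Vectors and Attacks

**Definition 4.1 (Privacy Loss Vector).** *Fix $x_0\in\mathcal X$. The privacy loss vector $\xi$ has coordinates $\xi_x=\ln(P_x(o)/P_{x_0}(o))$, where $o\sim P_{x_0}$. For $0<\varepsilon\le1$, we call $M$ $(\varepsilon,\mu,n)$-bounded if for all $x$*
$$e^{-\varepsilon}P_{x_0}\le P_x\le e^{\varepsilon}P_{x_0}\qquad\text{and}\qquad n\,\mathbb E\xi_x^2\le\mu^2 .$$

The law of $-\xi_x$ is the PLD of $M(x_0)$ over $M(x)$. Every $\varepsilon$-locally private mechanism is $(\varepsilon,\varepsilon\sqrt n,n)$-bounded. So is every $\varepsilon$-DP mechanism, viewed as a function of one person's record.

**Definition 4.2 (Attack).** *An attack consists of a prior $\pi$ on $\mathcal X$ and a finite set $W\subset[0,1]^{\mathcal X}$ of answers. Answer $w$ gains $w_x$ on input $x$. The success $V(M)$ is the largest expected gain of an adversary who sees $M(x)$ for $x\sim\pi$. The attack has length at most $b$ if $W$ lies in the convex hull of a set $W_0\subset[0,1]^{\mathcal X}$ with $|W_0|\le2^b$.*

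Every attack has length at most $\min\{\log_2|W|,|\mathcal X|\}$. The ADP-graph of a pair is a special case: guessing between two inputs with prior odds $1:e^{t}$ has success $(e^t+\delta(t))/(1+e^t)$.

Choosing the best answer for each output shows that, for a bounded mechanism and independent copies $\xi^{(i)}$ of $\xi$,
$$V(M^n)=\mathbb Ef(\xi^{(1)}+\dots+\xi^{(n)}),\qquad f(y)=\max_{w\in W}\sum_x\pi_xw_xe^{y_x}.\tag{1}$$
The function $f$ is convex.

### 4.2 Two Reductions

Let $\nu$ be $n$ times the law of $\xi$, and put $\Sigma=\int\xi\xi^\top d\nu$. Let $(S_t)_{0\le t\le1}$ be the compound Poisson process with jump measure $\nu$. Then $\mathbb Ef(S_1)$ is the success after a Poisson$(n)$ number of runs.

**Lemma 1 (Poisson Composition).** *If $M$ is $(\varepsilon,\mu,n)$-bounded and $v=\max_x\|\xi_x\|_2$, then $|V(M^n)-\mathbb Ef(S_1)|\lesssim v\le\varepsilon$ for every attack.*

**Lemma 2 (Sampling the Prior).** *Let $L\in\mathbb R^{\mathcal X}$ be random. Let $W$ lie in the convex hull of at most $2^b$ points of $[-1,1]^{\mathcal X}$, where $b\ge1$. Draw $x_1,\dots,x_d$ from $\pi$, independently of each other and of $L$. Then*
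$$\mathbb E\max_{w\in W}\Big|\frac1d\sum_{i}w_{x_i}L_{x_i}-\sum_x\pi_xw_xL_x\Big|\le4\sqrt{b/d}\,\max_x\|L_x\|_2 .$$

### 4.3 Gauss Smoothing

For $C\succeq0$ let $Y_C\sim\mathcal N(-\frac12(C_{xx})_x,\,C)$. This is the loss vector of a Gauss mechanism with unit noise whose mean shifts have Gram matrix $C$.

In this subsection $\pi$ is uniform on $d$ points and the attack has length at most $b$, where $1\le b\le d$. Put $u_C(y)=\mathbb Ef(y+Y_C)$. For $C\succ0$ this function is smooth, and we define
$$H_C(y)=\nabla^2u_C(y)-\operatorname{diag}(\nabla u_C(y)).$$

**Lemma 3 (Curvature).** *We have $H_C\succeq0$, and $\frac{d}{dt}u_{C_t}=\frac12\operatorname{tr}(\dot C_tH_{C_t})$ along paths of positive definite matrices. For $0\prec A\preceq C$ and every $d\times d$ matrix $B$,*
$$|\operatorname{tr}(B^\top H_C(y)A^{1/2})|\le\frac1d\,|e^y|\,\|B\|_F,\tag{2}$$
$$|\operatorname{tr}(B^\top H_C(y)A^{1/2})|\le\frac{2\sqrt b}{d}\,\mathbb E\max_{w\in[0,1]^d}\big|B^\top(w\,e^{y+Y_{C+A}})\big|.\tag{3}$$

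The next lemma is the core of the argument.

**Lemma 4 (Gauss Replacement).** *Let $\xi\in[-\varepsilon,\varepsilon]^d$ be a random vector with $\mathbb Ee^{\xi_x}=1$ and $n\mathbb E\xi_x^2\le\mu^2$ for all $x$. Let $p\ge4$ and suppose that $\sigma:=400\,\varepsilon\sqrt{pd}\le1$. Put $\Theta_+=1$ and $\Theta_-=\min\{d,\ln(e/\sigma)\}$. Then, for either sign,*
$$\pm\big(\mathbb Ef(S_1)-\mathbb Ef(Y_\Sigma)\big)\lesssim\varepsilon\sqrt{b\,(p+\ln(2d/b))}+\sigma e^{-p/2}\Theta_\pm .$$

## 5 Joint Privacy Loss Classes

**Definition 5.1 (Joint Privacy Loss Class).** *The Gauss counterpart of $M^n$ is*
$$\mathsf G_n(x)=\big(2\sqrt{nP_x(o)}+Z_o\big)_{o\in\mathcal U},$$
*with independent $Z_o\sim\mathcal N(0,1)$. The joint privacy loss class of $M$ is the matrix with entries $c_{xx'}=4\sum_o(\sqrt{P_x(o)}-\sqrt{P_{x'}(o)})^2$.*

Only the projection of the output onto the span of the mean vectors carries information. The class determines these vectors up to a rigid motion, so it determines the success of every attack on $\mathsf G_n$. On a pair of inputs, $\mathsf G_n$ has the PLD $\mathcal N(nc_{xx'}/2,\,nc_{xx'})$ [19, Lemma 11].

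### 5.1 The Joint Central Limit Theorem

**Theorem 1 (The Joint Central Limit Theorem).** *Let $M$ be $(\varepsilon,\mu,n)$-bounded with at most $N$ inputs. Put*
$$D=\min\{N,\varepsilon^{-2}\},\qquad T=\min\Big\{D,\ \log_2\frac{2}{D\varepsilon^2}\Big\}.$$
*For $1\le b\le D$, every attack of length at most $b$ satisfies*
$$V(M^n)-V(\mathsf G_n)\lesssim\varepsilon\sqrt{b\ln(2D/b)},\tag{4}$$
$$V(\mathsf G_n)-V(M^n)\lesssim\varepsilon\sqrt{b\ln(2DT/b)}.\tag{5}$$
*In particular, for any number of inputs and $1\le b\le\varepsilon^{-2}$,*
$$|V(M^n)-V(\mathsf G_n)|\lesssim\varepsilon\sqrt{b\ln\frac{2}{b\varepsilon^2}}.\tag{6}$$

Inequality (4) is the privacy guarantee, and (5) says that the Gauss mechanism does not overstate the leakage by much. Inequality (6) follows by taking $N\ge\varepsilon^{-2}$, which gives $T=1$.

### 5.2 Simulation by the Gauss Mechanism

Let $\operatorname{def}(M',M)$ be the infimum, over randomized post-processings $\mathsf K$, of $\max_x\operatorname{TV}(\mathsf K(M'(x)),M(x))$.

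**Corollary 1 (Simulation).** *In the setting of Theorem 1, if $N\le\varepsilon^{-2}$, then*
$$\operatorname{def}(\mathsf G_n,M^n)\lesssim\varepsilon\sqrt N,\qquad\operatorname{def}(M^n,\mathsf G_n)\lesssim\varepsilon\sqrt{N\ln(2T)}.$$

### 5.3 Generalization to Unbounded Losses

**Corollary 2 (Unbounded Losses).** *Let $0<\varepsilon\le1$. Suppose that, for all $x$, $M$ is $(\varepsilon,\delta)$-ADP for $x,x_0$ in both orders and $n\mathbb E\min\{\xi_x^2,\varepsilon^2\}\le\mu^2$. Then there is an $(\varepsilon,\mu,n)$-bounded $M'$ such that (4)–(6) hold for $M^n$ and the Gauss counterpart of $(M')^n$, with an additional error $n\delta$.*

This covers hypotheses of the kind used in [19]. Suppose that each of the PLDs involved has mass at most $\delta_0$ at infinity, and that its finite part has third absolute moment at most $\gamma$. Since $1-e^{\varepsilon-y}\le y^3/\varepsilon^2$ for $y>\varepsilon$, we may take $\delta=\delta_0+\gamma/\varepsilon^2$ [19, Lemma 5]. If $n\gamma\le1$, the choice $\varepsilon=(n\gamma)^{1/3}$ gives (6) with the additional term $n\delta_0$.

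## 6 Evaluating the Bound

We now compare Theorem 1 with what an explicit attack achieves.

**Theorem 2 (Tightness).** *There are absolute constants $c,D_0>0$ with the following property. Let $D=\min\{N,\varepsilon^{-2}\}\ge D_0$, $n\ge D$ and $\log_2D\le b\le D$. Then some $(\varepsilon,1,n)$-bounded mechanism with at most $N$ inputs admits an attack with at most $2^b$ answers such that*
$$V(M^n)-V(\mathsf G_n)\ge c\,\varepsilon\sqrt{b\ln(2D/b)}.$$

Thus (4) and (6) are optimal in this range, and $b=D$ shows that the first bound of Corollary 1 is optimal.

Take $\varepsilon=n^{-1/2}$. By (6), the error vanishes uniformly when $\min\{b,N\}=o(n)$. By Theorem 2, it does not vanish otherwise. So every pair of inputs can obey the central limit theorem while the mechanism as a whole leaks a constant amount more than its Gauss counterpart.

## 7 Conclusion and Future Work

Under bounded total privacy loss, the pairwise Hellinger distances of a mechanism determine the limiting success of every attack whose answer has $o(n)$ bits. We have found the optimal rate of this convergence for answers of at least logarithmic length.

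We do not know the optimal rate for $b<\log_2D$, or whether the factor $T$ in (5) is needed. It would also be useful to improve the dependence on $\mu$, and to treat heterogeneous and adaptive composition.

## A Examples

### A.1 Sampled Randomized Response

The input is a table $x\in\{\pm1\}^{k\times h}$. With probability $1-q$ the mechanism outputs $\perp$. Otherwise it reports a uniform cell $(i,j)$ and a sign that equals $x_{ij}$ with probability $(1+\alpha)/2$. For $\alpha=\varepsilon/3$, any two inputs are $\varepsilon$-indistinguishable and $\mathbb E\xi_x^2\le q\varepsilon^2$.

Put $\lambda=nq/(kh)$. After a Poisson$(n)$ number of runs, the cells have independent Poisson$(\lambda)$ numbers of reports.

In $\mathsf G_n$, the two coordinates of a cell have means $\sqrt{2\lambda(1\pm\alpha x_{ij})}$. Their sum carries no information. So $\mathsf G_n$ is equivalent to releasing $\vartheta x_{ij}+Z_{ij}$ for every cell, where
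$$\vartheta=\sqrt\lambda\,(\sqrt{1+\alpha}-\sqrt{1-\alpha})\le2\alpha\sqrt\lambda .$$

Let $L_x$ be the likelihood ratio against the model with $\alpha=0$. In the Poisson and Gauss models respectively,
$$\mathbb E(L_x-1)^2=e^{nq\alpha^2}-1,\qquad\mathbb E(L_x-1)^2=e^{kh\vartheta^2}-1\le e^{4nq\alpha^2}-1.\tag{7}$$

### A.2 A Guessing Attack

The adversary names a column $j_i$ and a sign $s_i$ in every row $i$, so there are $(2h)^k$ answers. The gain is $(1+g)/2$, with *score*
$$g=\sin\Big(\phi\sum_is_ix_{ij_i}\Big),\qquad\phi=k^{-1/2}.$$

Under the uniform prior, the posterior is a product measure in both models. Let $m_i$ be the posterior mean of $s_ix_{ij_i}$. The posterior mean of the score is
$$\bar g=\operatorname{Im}\prod_i(\cos\phi+\mathrm i\,m_i\sin\phi)=\varrho\,\sin\Big(\sum_i\arctan(m_i\tan\phi)\Big),$$
where $\frac12\le\cos^k\phi\le\varrho\le1$. For $0\le m\le1$, concavity and $\tan\phi\le\frac\pi2\phi$ give $m\phi\le\arctan(m\tan\phi)\le\frac\pi2m\phi$. Hence
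$$\bar g\le2\phi\sum_i|m_i|,\tag{8}$$
$$\bar g\ge\frac\phi\pi\sum_im_i\qquad\text{if all }m_i\ge0\text{ and }\phi\sum_im_i\le1.\tag{9}$$

## B Proofs

For $|t|\le1$ we have $0\le e^t-1-t\le t^2$ and $e^{4t}-1\le4(e^t-1)+e^4t^2$. Since $\mathbb Ee^{\xi_x}=1$, this gives the first three of the following bounds. The last is a Gauss moment.
$$0\le-\mathbb E\xi_x\le\mathbb E\xi_x^2,\qquad\mathbb Ee^{4\xi_x}\le1+\frac{e^4\mu^2}n,\qquad\mathbb Ee^{4S_{t,x}}\lesssim1,\qquad\mathbb Ee^{4Y_{C,x}}=e^{6C_{xx}}.\tag{10}$$

We also use the standard maximal inequality: the maximum of $m$ centered sub-Gaussian variables with variance proxy $v^2$ has expectation at most $v\sqrt{2\ln m}$.

**Proof of Lemma 1.** Let $U_j=\xi^{(1)}+\dots+\xi^{(j)}$ and $F(j)=\mathbb Ef(U_j)=V(M^j)$. The function $F$ is nondecreasing, since an adversary may ignore outputs.

Let $n/2\le j\le l\le2n$ and $r=l/j\le2$. By exchangeability, $U_l=\mathbb E[rU_j\mid U_l]$. Jensen's inequality gives $F(l)\le\mathbb Ef(rU_j)$. Moreover,
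$$|e^{ry}-e^y|\le(r-1)|y|(1+e^{2y}),\qquad\|U_{j,x}\|_2\le\sqrt j\,v+jv^2\lesssim\sqrt n\,v .$$
By Cauchy–Schwarz and (10), $F(l)-F(j)\lesssim v(l-j)/\sqrt n$. Thus, for $j\in[n/2,2n]$,
$$|F(j)-F(n)|\lesssim v\,|j-n|/\sqrt n .$$

For all $j$, Pinsker's inequality and (10) give $0\le F(j)-F(0)\le v\sqrt j$. For $j\notin[n/2,2n]$ we have $\sqrt{\max\{j,n\}}\le2|j-n|/\sqrt n$, so the last display holds there too. Average it over $j\sim\text{Poisson}(n)$, using $\mathbb E|j-n|\le\sqrt n$. □

**Proof of Lemma 2.** By convexity we may replace $W$ by the at most $2^b$ given points. Condition on $L$ and symmetrize with independent random signs, which costs a factor 2. Apply the maximal inequality to these points and their negatives. This bounds the left side by
$$\frac2d\sqrt{2\ln2^{b+1}}\;\mathbb E\Big(\sum_iL_{x_i}^2\Big)^{1/2},$$
and Jensen's inequality finishes the proof. □

**Proof of Lemma 3.** The function $U(L)=u_C(\ln L)$ is an average of maxima of linear functions of $L$, so it is convex. The chain rule gives $H_C(y)=\operatorname{diag}(e^y)\nabla^2U(e^y)\operatorname{diag}(e^y)\succeq0$. The derivative formula is the heat equation, with the gradient term coming from the mean of $Y_C$.

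Write $Y_C=A^{1/2}Z-\frac12(A_{xx})_x+Y_{C-A}$, with $Z$ standard Gaussian and independent of $Y_{C-A}$. Let $a_x$ and $B_x$ be the rows of $A^{1/2}$ and $B$. Put $L=e^{y+Y_C}$, and let $w^*\in W$ maximize $\langle w,L\rangle$. Then $\partial_xu_C=\frac1d\mathbb E[w_x^*L_x]$. Differentiating the density of $Z$ gives $(\nabla^2u_C\,A^{1/2})_{xj}=\frac1d\mathbb E[w_x^*L_xZ_j]$. Therefore
$$\operatorname{tr}(B^\top H_CA^{1/2})=\frac1d\sum_x\mathbb E\big[w^*_xL_x\langle B_x,Z-a_x\rangle\big].\tag{11}$$
Under the probability measure with density $e^{-y_x}L_x$, the vector $Z-a_x$ is standard Gaussian. So the $x$-th expectation is at most $e^{y_x}|B_x|$ in absolute value, which proves (2).

For (3), let $Z'$ be an independent copy of $Z$ and put $\tilde L_x=L_x\exp(\langle a_x,Z'\rangle-|a_x|^2/2)$. Averaging over $Z'$ turns $\tilde L_x(Z-Z')$ into $L_x(Z-a_x)$. Hence (11) equals
$$\frac1d\,\mathbb E\langle B^\top(w^*\tilde L),Z-Z'\rangle\le\frac1d\,\mathbb E\max_{w\in W_0}\langle B^\top(w\tilde L),Z-Z'\rangle .$$
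The vector $\tilde L$ has the law of $e^{y+Y_{C+A}}$ and depends on $Z,Z'$ only through $Z+Z'$. It is therefore independent of $Z-Z'\sim\mathcal N(0,2I)$. Apply the maximal inequality given $\tilde L$, and repeat with $-B$. □

**Proof of Lemma 4.** Fix the sign. Note that $|\xi|\le\varepsilon\sqrt d\le1$ and $\operatorname{tr}\Sigma\le d\mu^2$.

*Step 1: the interpolation.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma$. For $s\in(0,1]$ define
$$\bar\lambda_i=\min\{\lambda_i,d/b\},\quad z_i=\frac{s\bar\lambda_i}{\sigma^2},\quad j_i=\lfloor\log_4(1+z_i)\rfloor,\quad J=\Big\lfloor\log_4\Big(1+\frac{sd}{b\sigma^2}\Big)\Big\rfloor .$$
For $0\le k\le J$, let $\Pi_k$ project onto the eigenvectors with $j_i=k$. Put $Q_k=\Pi_0+\dots+\Pi_k$ and $Q_{-1}=0$, so that $Q_J=I$. Let
$$m_k=s^{-1/4}\ \text{ for the sign }+,\qquad m_k=\min\{s^{-1/4},2^{k/2}\}\ \text{ for the sign }-.$$
Then $m_k\ge1$, and $\theta_k:=2^{-k}m_k/48$ is nonincreasing in $k$. Define the commuting matrices
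$$\Gamma_s=6\sum_{k=0}^J\theta_kQ_k\Sigma,\qquad A_s=\sigma^2I+s\Sigma,\qquad C_s=A_s\pm\int_0^s\Gamma_r\,dr .$$
For the sign $+$ we have $\Gamma_s\preceq\frac14s^{-1/4}\Sigma$, and for the sign $-$ we have $\Gamma_s\preceq\frac12\Sigma$. In both cases $\frac12A_s\preceq C_s\preceq I+2\Sigma$.

Let $F(s)=\mathbb Eu_{C_s}(S_{1-s})$. Since $C_s\succeq\sigma^2I/2$, the function $u_{C_s}(y)$ and its derivatives up to second order are bounded by a multiple of $\sum_xe^{y_x}$, uniformly in $s$. So $F$ is absolutely continuous. Writing $u=u_{C_s}$, $H=H_{C_s}$ and $y=S_{1-s}$, we have for almost every $s$
$$F'(s)=\tfrac12\mathbb E\operatorname{tr}\big((\Sigma\pm\Gamma_s)H(y)\big)-\mathbb E\int\big(u(y+\xi)-u(y)\big)\,d\nu(\xi).\tag{12}$$

*Step 2: one jump.* Fix $y$ and $\xi$, and let
$$\Phi(\eta)=u(y+\xi-\eta)+\langle\nabla u(y+\xi-\eta),e^\eta-1\rangle .$$
Its derivative in direction $v$ is $-H(y+\xi-\eta)[v,e^\eta-1]$. Move from $0$ to $\xi$ along the segments $\eta=Q_{k-1}\xi+t\Pi_k\xi$, for $0\le t\le1$ and $k=0,\dots,J$. This gives
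$$u(y+\xi)-u(y)-\langle\nabla u(y),e^\xi-1\rangle=\sum_k\int_0^1H(y+\xi-\eta)[\Pi_k\xi,e^\eta-1]\,dt.\tag{13}$$
The gradient term integrates to zero against $\nu$.

Put $A=A_s/4$. Take a fresh standard Gaussian $Z$, and set
$$y'=y+A^{1/2}Z-\tfrac12(A_{xx})_x,\qquad\hat H=H_{C_s-A}(y')\succeq0 .$$
Then $H(y)=\mathbb E_Z\hat H$. Shifting $Z$ gives $H(y+\xi-\eta)=\mathbb E_Z[\mathcal E\hat H]$, where
$$\mathcal E=\exp\big(\langle A^{-1/2}(\xi-\eta),Z\rangle-\rho^2/2\big),\qquad\rho=|A^{-1/2}(\xi-\eta)| .$$
On segment $k$, the vector $\xi-\eta$ has norm at most $\varepsilon\sqrt d$. It lies in the range of $I-Q_{k-1}$, where $A_s\succeq4^k\sigma^2I$. Hence $\rho\le2^{-k}/(200\sqrt p)$.

Nelson's theorem [14] states that the Ornstein–Uhlenbeck operator with correlation $(p-1)^{-1/2}$ is a contraction from $L^2$ to $L^p$. Now $\mathcal E-1$ is the image under this operator of the same function with the shift multiplied by $\sqrt{p-1}$. So
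$$\|\mathcal E-1\|_p\le\big(e^{(p-1)\rho^2}-1\big)^{1/2}\le\frac{2^{-k}}{140}\le\frac{\theta_k}{e\,m_k}.$$
Split $\mathcal E-1=\mathcal E'+\mathcal E''$ with $\mathcal E''=(\mathcal E-1)\mathbf 1\{|\mathcal E-1|>\theta_k\}$. Using $p\ge4$, we get
$$|\mathcal E'|\le\theta_k,\qquad\|\mathcal E''\|_2\le\theta_k^{1-p/2}\|\mathcal E-1\|_p^{p/2}\le\frac{2^{-k}e^{-p/2}}{m_k},\qquad\|\mathcal E\|_4\le2.\tag{14}$$

Now decompose
$$\mathcal E(e^\eta-1)=\eta+\mathcal E'\eta+\mathcal E''\eta+\mathcal E(e^\eta-1-\eta).$$
Let $R_1,\dots,R_4$ be the results of inserting these four terms into $\sum_k\iint\hat H[\Pi_k\xi,\,\cdot\,]\,dt\,d\nu$. By (13), the last expectation in (12) is $\mathbb E(R_1+R_2+R_3+R_4)$.

*Step 3: the terms absorbed by the noise.* Since $\partial_t\eta=\Pi_k\xi$, the first term telescopes:
$$R_1=\tfrac12\int\hat H[\xi,\xi]\,d\nu=\tfrac12\operatorname{tr}(\Sigma\hat H).$$
For the second, put $r_k=\hat H[Q_k\xi,Q_k\xi]^{1/2}$. The vector $\eta$ is a convex combination of $Q_{k-1}\xi$ and $Q_k\xi$, and $\Pi_k\xi$ is their difference. Since $\hat H\succeq0$,
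$$|\hat H[\Pi_k\xi,\eta]|\le(r_k+r_{k-1})\max\{r_k,r_{k-1}\}\le\tfrac32(r_k^2+r_{k-1}^2).$$
As $\theta_k$ is nonincreasing, $|R_2|\le3\sum_k\theta_k\int r_k^2\,d\nu=\frac12\operatorname{tr}(\Gamma_s\hat H)$. So (12) yields
$$\pm F'(s)\ge-\mathbb E|R_3|-\mathbb E|R_4|.\tag{15}$$

*Step 4: a common form for the remainders.* Both $R_3$ and $R_4$ have the form
$$\sum_k\int\hat H[\Pi_k\xi,v_k]\,d\nu=\operatorname{tr}(B^\top\hat HA^{1/2}),\qquad B=\sum_k\int v_k\,(A^{-1/2}\Pi_k\xi)^\top d\nu,$$
with vectors $v_k$ that depend on $\xi$ and $Z$. For every unit vector $a$,
$$\sum_k\int\langle a,A^{-1/2}\Pi_k\xi\rangle^2d\nu=a^\top A^{-1}\Sigma a\le4/s .$$
By Cauchy–Schwarz, for every vector $\zeta$,
$$|B^\top\zeta|^2\le\frac4s\sum_k\int\langle v_k,\zeta\rangle^2d\nu.\tag{16}$$
Since $A\preceq C_s-A$, Lemma 3 applies to $\hat H$ conditionally on $y$ and $Z$. Below we also use that $|\eta|\le|Q_k\xi|$ on segment $k$.

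*Step 5: the term $R_3$.* Here $v_k=\int_0^1\mathcal E''\eta\,dt$. Sum (16) over an orthonormal basis to bound $\|B\|_F^2$. Then (2), Cauchy–Schwarz, (14) and $\mathbb E|e^{y'}|^2\lesssim d$ give
$$\mathbb E|R_3|\lesssim e^{-p/2}\Big(\frac1{ds}\sum_i\lambda_i\sum_{k=j_i}^J4^{-k}m_k^{-2}\Big)^{1/2}.$$
Put $\omega_i=\max\{1,b\lambda_i/d\}$. Then
$$\lambda_i=\omega_i\sigma^2z_i/s,\qquad\sum_i\omega_i\le d+b\mu^2\lesssim d,\qquad4^{-j_i}\le\frac4{1+z_i}.$$

For the sign $+$ we have $m_k^{-2}=s^{1/2}$, so $\mathbb E|R_3|\lesssim\sigma e^{-p/2}s^{-3/4}$.

For the sign $-$ we have $m_k^{-2}\le s^{1/2}+2^{-k}$. This adds a term $\sigma e^{-p/2}\kappa(s)/s$, where
$$\kappa(s)^2=\frac1d\sum_i\frac{\omega_iz_i}{(1+z_i)^{3/2}}\lesssim\min\{1,s/\sigma^2\}.$$
Thus $\int_0^1\kappa(s)\,ds/s\lesssim\ln(e/\sigma)$. Also, $z_i$ is proportional to $s$, so subadditivity of the square root gives
$$\int_0^1\kappa(s)\frac{ds}s\le\sum_i\sqrt{\frac{\omega_i}d}\int_0^\infty\frac{dz}{z^{1/2}(1+z)^{3/4}}\lesssim\sqrt d .$$
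For both signs, therefore,
$$\int_0^1\mathbb E|R_3|\,ds\lesssim\sigma e^{-p/2}\Theta_\pm.\tag{17}$$

*Step 6: the term $R_4$.* Here $v_k=\int_0^1\mathcal E(e^\eta-1-\eta)\,dt$. We use (3), in which the vector $\tilde L=e^{y'+Y_{C_s}}$ appears with a fresh $Y_{C_s}$. Since $|\eta|\le1$, every $w\in[0,1]^d$ satisfies
$$|\langle v_k,w\tilde L\rangle|\le\int_0^1\sum_x\mathcal E\tilde L_x\,\eta_x^2\,dt .$$
By (10) and (14), $\|\mathcal E\tilde L_x\|_2\le\|\mathcal E\|_4\|\tilde L_x\|_4\lesssim1$. By Minkowski's inequality, the right side has $L^2$ norm $\lesssim|Q_k\xi|^2\le\varepsilon\sqrt d\,|Q_k\xi|$. So (3) and (16) give
$$\mathbb E|R_4|\lesssim\varepsilon\Big(\frac b{ds}\sum_{k=0}^J\operatorname{tr}(Q_k\Sigma)\Big)^{1/2}=\varepsilon\Big(\frac b{ds}\sum_i\lambda_i(J-j_i+1)\Big)^{1/2}.$$
For $\lambda_i>0$ we have $J-j_i\le1+\log_4(d/b)+\log_4(1/\bar\lambda_i)$ and $\lambda_i\log_4(1/\bar\lambda_i)\le1$. The last sum is therefore $\lesssim d\ln(2d/b)$, and
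$$\int_0^1\mathbb E|R_4|\,ds\lesssim\varepsilon\sqrt{b\ln(2d/b)}.\tag{18}$$

*Step 7: the endpoints.* Let $y$ be $S_1$ or $Y_\Sigma$. Apply (3) with $A=C=tI$ and $B=t^{-1/2}I$, for $0<t\le\sigma^2$. This gives $\mathbb E\operatorname{tr}H_{tI}(y)\lesssim\sqrt{b/(dt)}$. Integrating over $t$,
$$|F(0)-\mathbb Ef(S_1)|+|u_{A_1}(0)-\mathbb Ef(Y_\Sigma)|\lesssim\sigma\sqrt{b/d}.\tag{19}$$

It remains to compare $F(1)=u_{C_1}(0)$ with $u_{A_1}(0)$. For $\lambda_i>0$, the $i$-th eigenvalue of $\Gamma_s$ is at most
$$\tfrac14s^{-1/4}2^{-j_i}\lambda_i\le\tfrac12s^{-3/4}\sigma\lambda_i\bar\lambda_i^{-1/2}.$$
Hence
$$0\preceq\int_0^1\Gamma_s\,ds\preceq2\sigma\big(\Sigma^{1/2}+\sqrt{b/d}\;\Sigma\big).$$
Now take $A=A_1/2\succeq\Sigma/2$. Every $C$ on the segment from $A_1$ to $C_1$ satisfies $A\preceq C\preceq I+2\Sigma$. Inequality (3) with $B=I$ gives $\operatorname{tr}(H_C(0)A^{1/2})\lesssim\sqrt{b/d}$. Inequality (2) with $B=A^{1/2}$ gives $\operatorname{tr}(H_C(0)A)\lesssim1$. Since $H_C\succeq0$, integrating along the segment yields
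$$|F(1)-u_{A_1}(0)|\lesssim\sigma\sqrt{b/d}.\tag{20}$$

Finally, $\sigma\sqrt{b/d}=400\,\varepsilon\sqrt{bp}$. Integrate (15) over $s$ and combine it with (17)–(20). □

**Proof of Theorem 1.** Subtract $2\sqrt{nP_{x_0}}$ from the output of $\mathsf G_n$. As a function of $o$, its mean on input $x$ becomes $2\sqrt{nP_{x_0}}\,(e^{\xi_x/2}-1)$. This is within Euclidean distance $(n\mathbb E\xi_x^4)^{1/2}\le\varepsilon\mu$ of $\sqrt{nP_{x_0}}\,\xi_x$. The Gauss mechanism with the latter means has loss vector $Y_\Sigma$, and it is within total variation $\varepsilon\mu$ on every input. Together with Lemma 1, this gives
$$|V(\mathsf G_n)-\mathbb Ef(Y_\Sigma)|+|V(M^n)-\mathbb Ef(S_1)|\lesssim\varepsilon .$$

Put $T_+=1$ and $T_-=T\ge1$. Fix a sign, and let
$$p=4+2\ln(2DT_\pm/b),\qquad d_*=(400^2p\,\varepsilon^2)^{-1}.$$
It suffices to prove
$$\pm\big(\mathbb Ef(S_1)-\mathbb Ef(Y_\Sigma)\big)\lesssim\varepsilon\sqrt{bp}.\tag{21}$$
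Both expectations lie in $[0,1]$, so (21) is trivial if $d_*<2b$. Assume $d_*\ge2b$. We pass to a uniform prior on a list of $d$ inputs, with repetitions allowed, such that
$$b\le d\le\min\{2D,d_*\}\qquad\text{and}\qquad\Theta_\pm\le2T_\pm .$$
Then $\sigma=\sqrt{d/d_*}\le1$, so Lemma 4 applies to the listed coordinates of $\xi$.

*Case $2N\le d_*$.* Here $D=N$. List each input $x$ exactly $\lceil N\pi_x\rceil$ times, so that $N\le d\le2N$. Give each copy the gain $w_xN\pi_x/\lceil N\pi_x\rceil\in[0,1]$. This map is linear in $w$, so the length stays at most $b$. It multiplies $f$ by $N/d\in[\frac12,1]$. Since $\sigma\ge\varepsilon\sqrt D$, we have $\ln(e/\sigma)\le\log_2(2/(D\varepsilon^2))$, and so $\Theta_-\le2T$.

*Case $2N>d_*$.* Draw $d=\lfloor d_*\rfloor\ge d_*/2$ inputs from $\pi$. By Lemma 2 and (10), this changes both expectations in (21) by $\lesssim\sqrt{b/d}\lesssim\varepsilon\sqrt{bp}$ on average. Fix a sample for which the total change is that small. Here $d\le\min\{2N,\varepsilon^{-2}\}\le2D$, and $\sigma^2\ge\frac12$ gives $\Theta_-\le2$.

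In both cases $\ln(2d/b)\le p$ and $e^{-p/2}\le b/(DT_\pm)$. Hence
$$\sigma e^{-p/2}\Theta_\pm\lesssim\varepsilon\sqrt{pD}\cdot b/D\le\varepsilon\sqrt{bp},$$
and Lemma 4 gives (21). □

**Proof of Corollary 1.** The randomization criterion of Blackwell and Le Cam [21] states that, for a finite input set, $\operatorname{def}(M',M)$ is the supremum of $V(M)-V(M')$ over all attacks. Every attack has length at most $N$. Apply Theorem 1 with $b=D=N$. □

**Proof of Corollary 2.** Clip $P_x$ pointwise to $[e^{-\varepsilon}P_{x_0},e^\varepsilon P_{x_0}]$ and call the result $\bar P_x$. By the two ADP conditions, clipping removes mass $\delta_+\le\delta$ and adds mass $\delta_-\le\delta$.

If the total mass now exceeds 1, scale down the positive part of $\bar P_x-P_{x_0}$ until it equals 1. If it is below 1, scale down the negative part instead. The resulting distribution $P'_x$ lies pointwise between $P_{x_0}$ and $\bar P_x$. So its loss satisfies $|\xi'_x|\le\min\{|\xi_x|,\varepsilon\}$, and the mechanism $M'$ with these distributions is $(\varepsilon,\mu,n)$-bounded.

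Also $\operatorname{TV}(P_x,P_x')=\max\{\delta_+,\delta_-\}\le\delta$. Thus $|V(M^n)-V((M')^n)|\le n\delta$, and Theorem 1 applies to $M'$. □

**Proof of Theorem 2.** Let $K$ be a large absolute integer, fixed at the end, and put $D_0=2^{24K}$. The constants in $O(\cdot)$ do not depend on $K$. Use the mechanism and attack of Appendix A with $\alpha=\varepsilon/3$ and
$$t=\Big\lceil\frac{\log_2(2D/b)}{24K}\Big\rceil,\qquad k=\Big\lfloor\frac b{12Kt}\Big\rfloor,\qquad h=(6K)^t,\qquad\lambda=\frac tK .$$

From $b\ge\log_2D\ge24K$ we get $12Kt\le b$. So $k\ge1$ and $k\ge b/(24Kt)$. Consequently
$$k\log_2(2h)\le kt\log_2(12K)\le b,\qquad kth\le\tfrac b2(6K)^{t-1}\le D,\qquad kt^2\ge\frac{b\log_2(2D/b)}{(24K)^2}.\tag{22}$$
The attack thus has at most $2^b$ answers. Moreover $nq=kh\lambda\le D/K$, so $q\le1/K$ and the mechanism is $(\varepsilon,1,n)$-bounded for any reference input. Put $\Delta=\alpha t\sqrt k$. Since $kt^2\le kth\le\varepsilon^{-2}$, we have $\Delta\le1$ and $\vartheta\le1$.

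*The Poisson model.* Call a cell unanimous if it has exactly $t$ reports and they all agree. The cells are unanimous independently, each with probability at least
$$e^{-\lambda}\frac{\lambda^t}{t!}2^{-t}\ge(2eK)^{-t}\ge\frac1h .$$
So each row contains a unanimous cell with probability at least $\frac12$. In such a row the adversary names that cell and the reported sign, which gives
$$m_i=\tanh(t\operatorname{artanh}\alpha)\in[t\alpha/2,\,t\alpha].$$
In the other rows it names any cell and an independent fair sign, which gives $m_i=0$. By (9), its expected score is at least $\Delta/(4\pi)$.

*The Gauss model.* The posterior mean of $x_{ij}$ is $\tanh(\vartheta(\vartheta x_{ij}+Z_{ij}))$. Its absolute value is at most $\vartheta(1+|Z_{ij}|)$. By (8) and the maximal inequality, every adversary has expected score at most
$$2\sqrt k\,\vartheta\big(1+\sqrt{2\ln(2h)}\big)=O\big(\Delta\sqrt{(\ln K)/K}\big).$$

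*Reducing to $N$ inputs.* Draw $d=\lfloor N/2\rfloor\ge D/3$ uniform inputs. Take the uniform prior on the list of these inputs and their negatives. The score is odd in $x$, so for this prior and for the original one we may replace $L_x$ by $(L_x-L_{-x})/2$ when computing the optimal score. By (7), this variable has $L^2$ norm $O(\alpha\sqrt{D/K})$ in both models. By Lemma 2, some sample changes both optimal scores by at most
$$O\Big(\alpha\sqrt{D/K}\,\sqrt{kt(\ln K)/D}\Big)=O\big(\Delta\sqrt{(\ln K)/K}\big).$$

Restrict the mechanism to the listed inputs, of which there are at most $N$. Its Gauss counterpart is the restriction of $\mathsf G_n$. By Lemma 1, passing from a Poisson number of runs to exactly $n$ costs $O(\varepsilon\sqrt q)=O(\Delta/\sqrt K)$. Altogether,
$$V(M^n)-V(\mathsf G_n)\ge\frac\Delta{8\pi}-O\big(\Delta\sqrt{(\ln K)/K}\big)\ge\frac\Delta{30}$$
once $K$ is large enough. The last inequality in (22) completes the proof. □
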